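# Approximating Additive Networks with Conditional Gaussian Probabilistic Decision Graphs: the Optimal Exponent Is $d+(2/3)^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Gaussian probabilistic decision graphs (CG-PDGs) can be made smaller, at some loss of accuracy, by merging nodes and collapsing branches. We determine how far such compression can go for the additive network, in which $n$ independent uniform binary variables shift the means of $d$ unit-variance Gaussian variables, with weights in $[-1,1]$. An exact CG-PDG needs $2^n$ nodes in general. For every fixed $d$ and every fixed total variation error in $(0,1)$, we show that the smallest approximating CG-PDG over the same variables has $\Theta(n^{d+(2/3)^d})$ nodes. This holds in the worst case and, with probability tending to one, for uniformly random weights. The upper bound uses a variable order built from $d$ nested groupings of the weights. The lower bound covers all variable forests and all parameters. If the forest is chosen before the random weights are drawn, $n^{d+1}$ nodes are needed, up to logarithmic factors.

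*Keywords:* Probabilistic decision graphs, Conditional Gaussian distribution, Approximation, Variable ordering, Lower bounds

## 1. Introduction

Probabilistic decision graphs originate in the verification of probabilistic systems [1] and were developed into a general graphical model in [2]. Nielsen, Gámez and Salmerón [3] added continuous variables with a Conditional Gaussian (CG) distribution [4], and called the resulting model a CG-PDG.

The cost of inference in a CG-PDG is governed by its size. In [3], a CG network is translated into a CG-PDG through its junction tree. The graph is then reduced by merging discrete nodes, as in [5], and by collapsing continuous branches. In the experiment reported there, accuracy deteriorates sharply after two collapses. The authors observe that the benefit of the procedure depends on how much redundancy can be found in the model.

The basic difficulty for exact methods is a continuous variable that depends on many discrete ones [6]. When the dependence is additive, one can round the weights and keep track of partial sums. This idea is standard in approximate counting [7], and polynomial-size ordered diagrams are known to approximate knapsack constraints [8] and classifiers of bounded treewidth [9]. For $n$ binary parents and $d$ Gaussian children, rounding gives $O(n^{d+1})$ nodes at fixed error.

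However, the published lower bounds that we know of do not say whether this is the right size. Those in [10, 11] are exponential bounds for specially chosen functions and distributions. Closer to our setting, computing the majority of $n$ random bits with large constant advantage requires polynomial width [12], but that result concerns equal weights, for which the order of the variables plays no role.

In this paper, we determine the optimal size for additive networks with independent uniform binary parents, weights in $[-1,1]$ and unit noise variance. For fixed $d$ and fixed total variation error below one, the worst-case size of a CG-PDG without auxiliary variables is

$$\Theta\big(n^{\,d+(2/3)^d}\big),$$

and uniformly random weights attain it with probability tending to one. The exponents for one, two and three children are $5/3$, $22/9$ and $89/27$. The children compete for a single variable order: the $j$-th child saves a factor $n^{(2/3)^j/2}$ over plain rounding, and no structure does better. We also determine the dependence on an error $\varepsilon\ge 1/n$ up to a factor $\log^{d/2}(2/\varepsilon)$, and the size at fixed Kullback-Leibler divergence up to a factor $(\log\log n)^{d/2}$.

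The lower bound uses the Fourier method of Halász [13], including the level sets and the dual-set estimate as they appear in Nguyen and Vu [14]. To these we add a dichotomy on the dimension of a level set, and a way of linking $d$ different time scales inside one decision graph.

## 2. The additive Conditional Gaussian model

Throughout, $d\ge1$ and $\varepsilon_0\in(0,1)$ are fixed, and $\ell_j=(2/3)^j$. We write $A\lesssim B$ or $A=O(B)$ when $A\le CB$, where $C$ depends only on $d$, $\varepsilon_0$ and other quantities declared to be constant. We write $A\asymp B$ when this holds in both directions, and we assume that $n$ exceeds such a constant.

For a vector $x$, $|x|$ is the maximum norm and $|x|_2$ the Euclidean norm. For a real $y$, $\|y\|$ is the distance to the nearest integer. The coordinate vectors are $e_1,\dots,e_d$. Total variation distance and Kullback-Leibler divergence are denoted by TV and KL.

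**Definition 1 (Additive network).** *Let $\mathbf a=(a_1,\dots,a_n)$ with $a_i\in[-1,1]^d$. The distribution $P_{\mathbf a}$ of $\mathbf W=(W_1,\dots,W_n)$ and $\mathbf Z=(Z_1,\dots,Z_d)$ is defined as follows. The $W_i$ are independent and uniform on $\{-1,1\}$, and*

$$\mathbf Z\mid\mathbf W\sim\mathcal N(S_n,I_d),\qquad\text{where } S_t=\sum_{i\le t}W_ia_i .$$

*By* random weights *we mean that the $a_i$ are independent and uniform on $[-1,1]^d$.*

**Definition 2 (CG-PDG [3]).** *A CG-PDG over $(\mathbf W,\mathbf Z)$ consists of a forest $F$ on these variables, with no discrete variable below a continuous one, and a set of nodes representing each variable, such that:*

1. *A root variable is represented by a single node.*
2. *A node of a discrete variable stores a distribution for that variable. It has one successor for each value of the variable and each child variable.*
3. *A node of a continuous variable stores a Gaussian density whose mean is affine in the continuous ancestors. It has one successor for each child variable, and that successor has no other parent.*

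*Each configuration $\mathbf w$ reaches one node for each variable. The represented distribution $Q$ is the product of the functions stored at the reached nodes.*

In particular, $\mathbf Z$ is Gaussian under $Q$ given $\mathbf W=\mathbf w$. The conditional mean of $Z_l$ is determined by the nodes reached for $Z_l$ and its continuous ancestors.

We denote by $s(\mathbf a,\varepsilon)$ the least number of nodes of a CG-PDG with $\mathrm{TV}(P_{\mathbf a},Q)\le\varepsilon$. Every node carries at least one parameter, and in our constructions only $O(1)$ of them. The bounds below therefore also hold for the parameter count used in [3].

**Example 1.** *For random weights, the $2^n$ values of the first coordinate of $S_n$ are almost surely distinct, so an exact CG-PDG needs $2^n$ nodes for $Z_1$.*

*Now fix $\varepsilon$, arrange the $W_i$ in any chain, and round the weights to multiples of $c/\sqrt n$ for a small constant $c$. This changes $S_n$ by $O(c)$ in root mean square. Except with small probability, all rounded partial sums have norm $O(\sqrt n)$, a range containing $O(n^d)$ grid points. Using these points as nodes gives $s(\mathbf a,\varepsilon)=O(n^{d+1})$.*

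## 3. Modelling additive networks using CG-PDGs

In this section we improve on Example 1 by using coarser grids. A coarse grid is accurate for the weights that lie close to it, so we read those weights consecutively and then change the grid. The following lemma forms the groups.

**Lemma 1.** *Let $1\le j\le d$ and $T\ge2d$. Any $m$ vectors $x$ with $1/2<|x|\le1$ can be partitioned into at most $6m^{1/3}$ groups, each equipped with a vector $\theta$ such that*

$$|\theta-Te_j|\le\frac{T}{2d},\qquad \sum_{x\text{ in the group}}\|\theta\cdot x\|^2\le\frac14 .$$

**Proof:** Draw $\theta$ uniformly from the indicated cube, and let $\eta=m^{-1/3}/2$. Given $x$, condition on all coordinates of $\theta$ except one for which $|x_l|>1/2$. Then $\theta\cdot x$ is uniform on an interval of length at least one, so $\|\theta\cdot x\|\le\eta$ with probability at least $\eta$.

Hence some $\theta$ satisfies this inequality for at least $\lceil m^{2/3}/2\rceil$ vectors. Form a group from exactly that many. It has at most $m^{2/3}$ members, so its sum of squares is at most $1/4$. By concavity, removing the group decreases $m^{1/3}$ by at least $1/6$. Repeat on the remaining vectors. ■

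**Theorem 1.** *For all weights $a_i\in[-1,1]^d$ and all $0<\varepsilon<1$,*

$$s(\mathbf a,\varepsilon)\lesssim n^{d+\ell_d}\,\varepsilon^{-d}\log^{d/2}(2/\varepsilon).$$

*Moreover, for every constant $\kappa>0$ there is a CG-PDG with $\mathrm{KL}(P_{\mathbf a}\,\|\,Q)\le\kappa$ and $O(n^{d+\ell_d}(\log\log n)^{d/2})$ nodes.*

**Proof:** We use parameters $0<\rho\le1$ and $u\ge5$, and put $T_j=2d\rho^{-1}n^{(1-\ell_j)/2}$.

**The order.** For $k\ge0$, let class $k$ consist of the $n_k$ indices with $2^{-k-1}<|a_i|\le2^{-k}$. Within class $k$, apply Lemma 1 to the vectors $2^ka_i$ with $j=1$ and $T=T_1$. Apply it to each resulting group with $j=2$ and $T=T_2$, and continue down to level $d$. If $N_j$ is the number of level-$j$ groups in a class, with $N_0=1$, Hölder's inequality gives $N_j\le6N_{j-1}^{2/3}n^{1/3}$. By induction,

$$N_j\lesssim n^{1-\ell_j}.\tag{1}$$

Relabel the variables so that zero weights come first, the classes follow by decreasing $k$, and every group is consecutive.

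For $t$ in class $k$, let $\Theta_t$ be the matrix whose $j$-th row is $2^k$ times the vector of the level-$j$ group containing $t$. Then $\Theta_t=2^k\operatorname{diag}(T_j)(I+E)$, where each row of $E$ has absolute sum at most $1/2$. Therefore

$$|\Theta_t^{-1}\xi|\le2^{1-k}\max_j\frac{|\xi_j|}{T_j},\qquad |(\Theta_tx)_j|\le\tfrac32\,2^kT_j|x| .\tag{2}$$

**The rounded sums.** Let the $U_t$ be independent and uniform on $[0,1)^d$. Set $M_t=0$ until the first nonzero weight, and from then on

$$M_t=\Theta_t^{-1}\big(\lfloor\Theta_tM_{t-1}+U_t\rfloor+W_t\,[\Theta_ta_t]\big),$$

where $\lfloor\cdot\rfloor$ rounds down and $[\cdot]$ rounds to the nearest integer in each coordinate. Then $M_t-M_{t-1}-W_ta_t=\Theta_t^{-1}\xi_t$, with

$$\xi_t=\big(\lfloor\Theta_tM_{t-1}+U_t\rfloor-\Theta_tM_{t-1}\big)+W_t\big([\Theta_ta_t]-\Theta_ta_t\big).$$

Given the past, the two terms are independent and have mean zero. Coordinate $j$ of the first term has variance at most $1/4$. It vanishes unless $t$ opens a level-$j$ group, because otherwise $(\Theta_tM_{t-1})_j=(\Theta_{t-1}M_{t-1})_j$ is an integer.

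By Lemma 1, the sum of $\mathrm E\,\xi_{t,j}^2$ over a level-$j$ group is thus at most $1/2$. Since $M_t-S_t$ is a martingale, (1) and (2) give

$$\mathrm E|M_n-S_n|_2^2\lesssim\sum_{k\ge0}4^{-k}\sum_{j=1}^d\frac{n^{1-\ell_j}}{T_j^2}\lesssim\rho^2 .\tag{3}$$

**Overflow.** Say that an overflow occurs at $t$, in class $k$, if $|M_t|>u2^{-k}\sqrt n$. The martingale $M_t$ has increments of norm at most $3\cdot2^{-k}$ in class $k$. Put $x_k=n^{-1}\sum_{k'\ge k}4^{k-k'}n_{k'}$, so that $x_k\le1$ and $\sum_kx_k\le4/3$. By the maximal form of Azuma's inequality, an overflow occurs in a nonempty class $k$ with probability at most

$$2d\,e^{-u^2/(18x_k)}\le2d\,x_k\,e^{-u^2/18}.$$

The total probability of an overflow is therefore at most $3de^{-u^2/18}$.

**The graph.** Fix the $U_t$ and use the chain $W_1,\dots,W_n,Z_1,\dots,Z_d$. The nodes of $W_{t+1}$ are the values of $M_t$ reachable without overflow, together with an absorbing overflow node. All of them store the uniform distribution. Each final value $x$ leads to a branch representing $\mathcal N(x,I_d)$, and an overflow leads to a branch representing $\mathcal N(0,nI_d)$.

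Since $\Theta_tM_t$ is an integer vector, (2) bounds the number of nodes per variable by

$$1+\prod_{j=1}^d(3u\sqrt n\,T_j+1)\lesssim(u/\rho)^d\,n^{d-1+\ell_d},$$

where we used $\sum_{j=1}^d\ell_j/2=1-\ell_d$.

We have $\mathrm{TV}(\mathcal N(x,I_d),\mathcal N(y,I_d))\le|x-y|_2/2$. By (3), the average of $\mathrm{TV}(P_{\mathbf a},Q)$ over the $U_t$ is thus $O(\rho+e^{-u^2/18})$. Suitable choices $\rho\asymp\varepsilon$ and $u\asymp\sqrt{\log(2/\varepsilon)}$ prove the first claim.

For the second claim, the divergence given $\mathbf W$ is $|M_n-S_n|_2^2/2$ without an overflow, and at most $\frac d2\log n+|S_n|_2^2/(2n)$ with one. By Cauchy-Schwarz and $\mathrm E|S_n|_2^4\lesssim n^2$, the average divergence is $O(\rho^2+e^{-u^2/36}\log n)$. Take $\rho$ to be a small constant and $u$ a large multiple of $\sqrt{\log\log n}$. ■

This structure can be reached with the operations of [3]. Start from the complete tree for the same order, collapse the branches with the same final state, and merge from the bottom upwards.

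**Example 2.** *Let $d=2$ and fix $\varepsilon$. The first coordinate uses a grid of spacing about $n^{-1/6}$, which is changed $O(n^{1/3})$ times. The second uses spacing about $n^{-5/18}$, changed $O(n^{5/9})$ times. Each variable has $O(n\cdot n^{1/6}\cdot n^{5/18})=O(n^{13/9})$ nodes, compared with $O(n^2)$ in Example 1.*

## 4. Concentration of weighted sums

We now prepare the lower bound. For a finite measure $\mu$ on $\mathbb R^d$, put

$$\hat\mu(\theta)=\int e^{\pi i\theta\cdot x}d\mu(x),\qquad J(\mu,T)=\int_{|\theta|\le T}|\hat\mu(\theta)|^2d\theta .$$

The quantity $J(\mu,T)$ is nondecreasing in $T$ and measures concentration at scale $1/T$. For a random vector $Y$ and an event $E$, the *law of $Y$ on $E$* is the measure $A\mapsto P(\{Y\in A\}\cap E)$. The next lemma collects standard facts of the type introduced by Esseen [15].

**Lemma 2.** *Let $b>0$ be a constant.*

1. *$J(\mu,T)\asymp T^d(\mu\otimes\mu)\{|x-y|\le b/T\}$.*
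2. *The integral of $|\hat\mu|^2$ over any cube of side at most $bT$ is $O(J(\mu,T))$.*
3. *Let $\mu$ be the law of $Y$ on $E$, and $\mu'$ the law of $Y'$ on $E'\supseteq E$. If $|Y-Y'|\le b/T$ on $E$, then $J(\mu,T)\lesssim J(\mu',T)$.*
4. *If $\mu$ is supported on $w$ points, then $J(\mu,T)\gtrsim T^d\mu(\mathbb R^d)^2/w$.*

**Proof:** Let $c(r)=(\mu\otimes\mu)\{|x-y|\le r\}$, and partition $\mathbb R^d$ into cubes $C$ of side $r$. For $z\in\mathbb Z^d$, Cauchy-Schwarz gives $\sum_C\mu(C)\mu(C+rz)\le\sum_C\mu(C)^2\le c(r)$. Summing over $z$,

$$\iint\prod_l(1+|x_l-y_l|/r)^{-2}\,d\mu(x)\,d\mu(y)\lesssim c(r).\tag{4}$$

In particular $c(br)\asymp c(r)$. With $\operatorname{sinc}y=(\sin y)/y$, we also have

$$\int\prod_l\Big(1-\frac{|\theta_l-\theta^0_l|}{T}\Big)_+|\hat\mu(\theta)|^2d\theta=T^d\iint e^{\pi i\theta^0\cdot(x-y)}\prod_l\operatorname{sinc}^2\frac{\pi T(x_l-y_l)}2\,d\mu(x)\,d\mu(y).$$

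Taking $\theta^0=0$ gives $J(\mu,T)\gtrsim T^dc(1/T)$. Replacing $T$ by $bT$ and using (4) bounds the integral in item 2 by $O(T^dc(1/T))$. This proves items 1 and 2. Item 3 follows from item 1 and the triangle inequality, and item 4 from item 1 and Cauchy-Schwarz. ■

A lower bound needs some condition on the weights, since equal weights require only $O(n^{3/2})$ nodes at fixed error. We use the following one.

**Definition 3 (Spread weights).** *A* Bohr set *is a set*

$$\mathcal B=\{x\in[-1,1]^d:\|\theta_l\cdot x\|\le\eta_l\text{ for }l=1,\dots,m\}$$

*with $m\le\log^2n$, $|\theta_l|\le n^2$ and $1/n\le\eta_l\le1$. We write $\mathcal B^+$ for the set obtained by doubling every $\eta_l$. The weights are* spread *if every Bohr set $\mathcal B$ contains $a_i$ for at most $3n\operatorname{vol}(\mathcal B^+)+\log^4n$ indices $i$.*

**Lemma 3.** *Random weights are spread with probability tending to one. If the weights are spread and $\alpha>0$ is a constant, then*

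$$\sum_{i\in B}(\theta\cdot a_i)^2\gtrsim n|\theta|^2\tag{5}$$

*for every $\theta\in\mathbb R^d$ and every set $B$ of at least $\alpha n$ indices.*

**Proof:** Round each coordinate of each $\theta_l$ to the nearest multiple of $1/(2dn)$, and round $\eta_l+1/(4n)$ up to a multiple of $1/(4n)$. This gives a set $\mathcal B'$ with $\mathcal B\subseteq\mathcal B'\subseteq\mathcal B^+$, and there are $\exp(O(\log^3n))$ possibilities for $\mathcal B'$.

The number $X$ of weights in $\mathcal B'$ is binomial, with mean at most $n\operatorname{vol}(\mathcal B')/2$. The Chernoff bound $P(X\ge x)\le2^{-x}$ for $x\ge6\,\mathrm EX$ [16] and a union bound prove the first claim.

For (5), let $|\theta|=1$ and $\mathcal B=\{x\in[-1,1]^d:\|\theta\cdot x\|\le\eta\}$. Then $\operatorname{vol}(\mathcal B^+)\lesssim\eta$. For a small constant $\eta$, at most $\alpha n/2$ weights lie in $\mathcal B$, and all the others satisfy $|\theta\cdot a_i|>\eta$. ■

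For a set $B$ of indices, let $\sigma_B$ be the law of $\sum_{i\in B}W_ia_i$, and let $q_B(\theta)=\sum_{i\in B}\|\theta\cdot a_i\|^2$. Since $|\sin\pi y|\ge2\|y\|$,

$$|\hat\sigma_B(\theta)|^2=\prod_{i\in B}\cos^2(\pi\theta\cdot a_i)\le e^{-4q_B(\theta)} .\tag{6}$$

The following lemma shows that a level set of $q_B$ is either flat or small. It holds for all $B$ simultaneously, which is what allows us to handle every variable order.

**Lemma 4.** *Let the weights be spread, and let $|B|=L\ge\log^5n$, $1\le K\le\lceil d\log n\rceil$ and $1\le T\le n^2$. Put $R=\{\theta:|\theta|\le T,\ q_B(\theta)\le K\}$. There is an integer $0\le k\le d$ such that:*

1. *$R$ lies within distance one of a $k$-dimensional linear subspace, and*
2. *$R$ can be covered by $O\big((n/L)(K/L)^{k/2}\big)$ cubes of side two.*

**Proof:** Choose $\theta_1,\dots,\theta_d$ from the compact set $R\cup\{e_1,\dots,e_d\}$ to maximise the absolute value of their determinant. Number them so that $\theta_1,\dots,\theta_k\in R$ and the others are coordinate vectors. By Cramer's rule, every element of $R\cup\{e_1,\dots,e_d\}$ is a combination of this basis with coefficients in $[-1,1]$. This proves item 1.

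Let $\mathcal R\subseteq R$ be a maximal set with pairwise distances greater than one, and let $N=|\mathcal R|\lesssim n^{2d}$. The cubes of side two centred on $\mathcal R$ cover $R$, so it suffices to bound $N$.

**A set of small volume.** Lemma 2(1), applied to the counting measure on $\mathcal R$, gives

$$\int_{|x|\le2}\Big|\sum_{\theta\in\mathcal R}e^{2\pi i\theta\cdot x}\Big|^2dx\lesssim N .$$

If $\|\theta\cdot x\|\le1/6$ for at least three quarters of the $\theta\in\mathcal R$, the sum has real part at least $N/8$. Such points $x$, with $|x|\le 2$, therefore occupy volume $O(1/N)$.

Draw $h=\lceil10d\log n\rceil$ independent uniform elements $\phi_1,\dots,\phi_h$ of $\mathcal R$. Any other $x$ satisfies $\|\phi_l\cdot x\|\le1/6$ for all $l$ with probability at most $(3/4)^h\le n^{-2d}$. Hence we can fix the $\phi_l$ so that

$$\mathcal E=\{x:|x|\le2,\ \|\phi_l\cdot x\|\le1/6\text{ for all }l\le h\}$$

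has volume $O(1/N)$.

**A set containing many weights.** Let $\eta=\sqrt{4dK/L}$ and

$$\mathcal B=\{x\in[-1,1]^d:\|\theta_l\cdot x\|\le\eta\ \ (l\le k),\quad\|\phi_l\cdot x\|\le1/24\ \ (l\le h)\}.$$

All these frequencies belong to $R$. Thus at most $kK/\eta^2+576hK\le L/2$ indices of $B$ have $a_i\notin\mathcal B$. Since the weights are spread, $\operatorname{vol}(\mathcal B^+)\gtrsim L/n$.

**Packing.** For integers $0\le z_1,\dots,z_k\le1/(60d\eta)$, define $\Delta\in\mathbb R^d$ by $\theta_l\cdot\Delta=5\eta z_l$ for $l\le k$ and $\theta_l\cdot\Delta=0$ for $l>k$. By the choice of basis, $|v\cdot\Delta|\le1/12$ for every $v\in R\cup\{e_1,\dots,e_d\}$. Consequently $\mathcal B^++\Delta\subseteq\mathcal E$.

For two distinct choices $\Delta,\Delta'$, some $l\le k$ has $5\eta\le|\theta_l\cdot(\Delta-\Delta')|\le1/12$. In contrast, $\|\theta_l\cdot(x-x')\|\le4\eta$ for all $x,x'\in\mathcal B^+$. The translates are therefore disjoint. There are at least $(60d\eta)^{-k}$ of them, so $\eta^{-k}L/n\lesssim1/N$, which proves item 2. ■

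We can now bound how much concentration survives the addition of a block of variables.

**Proposition 1.** *Let the weights be spread, let $|B|=L\ge\log^5n$, and let $\mu$ have mass at most one. For $1\le T'\le T\le n^2$ and $0\le j\le d$,*

$$J(\mu*\sigma_B,T)\lesssim\frac{n}{L^{1+j/2}}\,J(\mu,1)+\Big(\frac T{T'}\Big)^{j-1}J(\mu,T')+n^{-d/2},\tag{7}$$

*where the middle term is omitted when $j=0$. Furthermore, if $|B|\ge n/5$, then*

$$J(\sigma_B,T)\lesssim n^{-d/2}.\tag{8}$$

**Proof:** Let $R_K$ be the set in Lemma 4. By (6),

$$J(\mu*\sigma_B,T)\le\sum_{K=1}^{\lceil d\log n\rceil}e^{-4(K-1)}\int_{R_K}|\hat\mu|^2+n^{-4d}(2T)^d .$$

Fix $K$, and let $k$ be given by Lemma 4. If $k\ge j$, then Lemma 4(2) and Lemma 2(2) bound the integral by $O(K^{d/2}nL^{-1-j/2}J(\mu,1))$. If $k\le j-1$, then by Lemma 4(1) the set $R_K$ is covered by $O((T/T')^{j-1})$ cubes of side $T'$. Lemma 2(2) then bounds the integral by $O((T/T')^{j-1}J(\mu,T'))$. Summing over $K$ proves (7).

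For (8), split $B$ into nearly equal parts $B'$ and $B''$. When $|\theta|\le1/(2d)$ we have $\|\theta\cdot a_i\|=|\theta\cdot a_i|$. Thus Lemma 2(2), (5) and (6) give

$$J(\sigma_{B'},1)\lesssim J(\sigma_{B'},1/(2d))\lesssim n^{-d/2}.$$

Now apply (7) with $j=0$ to $\sigma_{B'}*\sigma_{B''}$. ■

## 5. Partial sums in an approximating CG-PDG

In this section we show that any accurate CG-PDG behaves like the one in Section 3: its nodes track the partial sums, and short blocks introduce only small errors. We assume throughout the section that the weights are spread, that $1/n\le\varepsilon\le\varepsilon_0$, and that the CG-PDG satisfies $\mathrm{TV}(P_{\mathbf a},Q)\le\varepsilon$. Probabilities and expectations refer to $P_{\mathbf a}$. Put

$$\tau=1-\varepsilon_0,\qquad\rho=64\varepsilon/\tau^2,\qquad p=\tau^2/2 .$$

**Lemma 5.** *The discrete variables that are ancestors of every $Z_l$ form a path from a root of $F$, with at least $n/2$ variables. Relabel the variables so that this path is $W_1,W_2,\dots$, and let $V_t$ be the node reached for $W_{t+1}$. For every $t<n/2$ there is a function $c_t$ such that*

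$$P\big(|S_t-c_t(V_t)|\le\rho\big)\ge p .\tag{9}$$

**Proof:** Let $f(\mathbf w)$ be the mean of $\mathbf Z$ given $\mathbf w$ in the CG-PDG. We first show that

$$P\big(|S_n-f(\mathbf W)|\le\rho\big)\ge p.\tag{10}$$

Suppose that $\varepsilon\le1/16$. By the triangle inequality, the expected distance between the two conditional laws of $\mathbf Z$ given $\mathbf W$ is at most $2\varepsilon$. With probability at least $1/2$, that distance is thus at most $4\varepsilon\le1/4$. In that case the event $Z_l\le f_l$ gives $|\Phi(f_l-S_{n,l})-1/2|\le4\varepsilon$, where $\Phi$ is the standard normal distribution function. Hence $|f_l-S_{n,l}|\le12\varepsilon$ for every $l$.

Suppose now that $\varepsilon>1/16$. We use the affinity $\int\sqrt{gg'}$ of two densities, which is at least $1-\mathrm{TV}$ and does not decrease under marginalisation. For $\mathcal N(0,1)$ and $\mathcal N(x,v^2)$, its square is

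$$\frac{2v}{1+v^2}\exp\Big(-\frac{x^2}{2(1+v^2)}\Big)\le\frac2{|x|}.$$

Applying Cauchy-Schwarz to the sum over $\mathbf w$ in the joint affinity gives $\tau^2\le\mathrm E\min\{1,2/|S_n-f(\mathbf W)|\}$. Hence $|S_n-f(\mathbf W)|\le4/\tau^2\le\rho$ with probability at least $\tau^2/2$. This completes the proof of (10).

The discrete ancestors of $Z_l$ form a path from a root, and $f_l$ depends only on them. Suppose that this path omits more than $n/(2d)$ discrete variables, and condition on the variables in the path. By (5) and the Berry-Esseen theorem, $|S_{n,l}-f_l|\le\rho$ has probability $O(n^{-1/2})$, contradicting (10). The intersection of the $d$ paths therefore has at least $n/2$ variables.

Every $Z_l$ is a descendant of $W_{t+1}$, so $f(\mathbf W)$ is a function of $V_t$ and $W_{t+1},\dots,W_n$. The latter variables are independent of $(S_t,V_t)$. Fixing their values to maximise the probability in (10) gives (9). ■

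The event in (9) may have small probability, and the graph may behave arbitrarily outside it. For this reason we follow the phases of conditional characteristic functions instead of conditional means. Let $w_t$ be the number of nodes representing $W_{t+1}$.

**Proposition 2.** *Let $1\le r\le d$, and let $n/20\ge L_1>\dots>L_r>L_{r+1}=0$ be integers. Put $T_j=\varepsilon^{-1}\sqrt{n/L_j}$ for $1\le j\le r$. For at least $n/8$ values of $t\in[n/4,n/2)$ there are measures $\mu_0,\dots,\mu_r$ of mass at most one such that, with $B_j=\{t-L_j+1,\dots,t-L_{j+1}\}$:*

1. *$J(\mu_j,1/\varepsilon)\lesssim n^{-d/2}$ for $0\le j\le r$;*
2. *$J(\mu_j,T_j)\lesssim J(\mu_{j-1}*\sigma_{B_j},T_j)$ for $1\le j\le r$;*
3. *$J(\mu_r,T_r)\gtrsim T_r^d/w_t$.*

**Proof:** For a coordinate $l$, a real $\omega$ and $s<n/2$, define

$$g_s(\omega,l)=\mathrm E\big[e^{i\omega S_{s,l}}\mid V_s\big],\qquad Y_s(\omega,l)=g_s(\omega,l)\,e^{-i\omega S_{s,l}} .$$

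For $s\le t$, the variable $g_se^{i\omega(S_{t,l}-S_{s,l})}$ is the conditional expectation of $e^{i\omega S_{t,l}}$ given $V_s,W_{s+1},\dots,W_t$. These variables determine $V_t$, so orthogonality gives

$$\mathrm E|Y_s-Y_t|^2=\mathrm E|g_s|^2-\mathrm E|g_t|^2 .\tag{11}$$

**Choice of $t$.** Let $H=\lceil16/p^2\rceil$ and $\omega_k=k/(2H\rho)$. By (11),

$$\Psi_s=\sum_{l=1}^d\sum_{k=1}^{H-1}\mathrm E|g_s(\omega_k,l)|^2$$

is nonincreasing in $s$, with values in $[0,dH]$. The sum of $\Psi_{t-L_j}-\Psi_t$ over $t\in[n/4,n/2)$ is therefore at most $dHL_j$. By Markov's inequality, all but $n/10$ of these $t$ satisfy

$$\Psi_{t-L_j}-\Psi_t\le10d^2H\,L_j/n\qquad\text{for all }1\le j\le r.\tag{12}$$

This leaves at least $n/8$ values. Fix one, and put $t_j=t-L_{j+1}$ for $0\le j\le r$. Note that $t_0\ge n/5$ and $t_r=t$.

**Choice of frequencies.** Call a node $v$ *accurate* if the event in (9) has probability at least $p/2$ given $V_t=v$. With probability at least $p/2$, that event holds and $V_t$ is accurate.

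Given an accurate node, two independent copies of $S_{t,l}$ differ by at most $2\rho$ with probability at least $p^2/4$. The Fejér kernel $\sum_{|k|<H}(1-|k|/H)e^{ikx}$ is nonnegative, and is at least $H/2$ for $|x|\le1/H$. Evaluating it at the difference of the copies divided by $2H\rho$, and taking expectations, we find that at every accurate node

$$\sum_{|k|<H}(1-|k|/H)\,|g_t(\omega_k,l)|^2\ge Hp^2/8 .$$

The term $k=0$ equals $1\le Hp^2/16$. Hence some $1\le k<H$ has $|g_t(\omega_k,l)|\ge p/4$.

By the pigeonhole principle we can fix frequencies $\omega^{(1)},\dots,\omega^{(d)}\in\{\omega_1,\dots,\omega_{H-1}\}$ such that, writing $Y_s^l=Y_s(\omega^{(l)},l)$, the event

$$|S_t-c_t(V_t)|\le\rho,\qquad|Y_t^l|\ge p/4\quad\text{for all }l$$

has probability at least $p/(2H^d)$. Let $A$ be the part of this event on which also

$$|Y^l_{t-L_j}-Y^l_t|\le C\sqrt{L_j/n}\quad\text{for all }l\text{ and all }1\le j\le r.$$

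By (11), (12) and Chebyshev's inequality, $P(A)\ge p/(4H^d)$ for a large constant $C$.

**The measures.** Let $\alpha_{0,l}\in(-\pi,\pi]$ be the argument of $Y^l_{t_0}$. For $j\ge1$, let $\alpha_{j,l}$ be an argument of $Y^l_{t_j}$ nearest to $\alpha_{j-1,l}$. (We give $0$ the same arguments as $1$.) Define $M_j\in\mathbb R^d$ by

$$M_{j,l}=S_{t_j,l}+\alpha_{j,l}/\omega^{(l)} .$$

Then $M_j$ depends only on $W_1,\dots,W_{t_j}$. Since $|\alpha_{j,l}|\le(d+1)\pi$ and $\omega^{(l)}\asymp1/\varepsilon$, we always have $|M_j-S_{t_j}|\lesssim\varepsilon$.

The angle between complex numbers $y\ne0$ and $y'$ is at most $\pi|y-y'|/|y|$. Comparing both $Y^l_{t_{j-1}}$ and $Y^l_{t_j}$ with $Y^l_t$, we see that on $A$

$$|\alpha_{j,l}-\alpha_{j-1,l}|\le(8\pi C/p)\sqrt{L_j/n}\quad\text{for all }l.\tag{13}$$

Let $E_0$ be the whole space. For $0<j<r$, let $E_j$ be the intersection of $E_{j-1}$ with the event (13), and let $E_r=A$. These events decrease, and $E_j$ depends only on $W_1,\dots,W_{t_j}$. Let $\mu_j$ be the law of $M_j$ on $E_j$.

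Item 1 follows from $|M_j-S_{t_j}|\lesssim\varepsilon$, Lemma 2(3) and (8).

For item 2, (13) shows that on $E_j$ the vector $M_j$ is within $O(1/T_j)$ of $M_{j-1}+\sum_{i\in B_j}W_ia_i$. By independence, the law of this last vector on $E_{j-1}$ is $\mu_{j-1}*\sigma_{B_j}$. Apply Lemma 2(3).

For item 3, note that on $A$ the number $\omega^{(l)}M_{r,l}$ is an argument of $g_t(\omega^{(l)},l)$. Thus $V_t$ determines $M_{r,l}$ modulo $2\pi/\omega^{(l)}\ge4\pi\rho$. Also $|M_r-c_t(V_t)|\lesssim\rho$ on $A$. So $\mu_r$ is supported on $O(w_t)$ points and has mass $P(A)\gtrsim1$. Apply Lemma 2(4). ■

## 6. Lower bounds on the size of CG-PDGs

We now combine the two propositions, at the same $d$ time scales that occur in the construction.

**Theorem 2.** *Fix $d\ge1$ and $\varepsilon_0<1$. If $n$ is large enough and the weights are spread, then for every $1/n\le\varepsilon\le\varepsilon_0$,*

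$$s(\mathbf a,\varepsilon)\gtrsim n^{d+\ell_d}\,\varepsilon^{-d}.$$

*In particular, this holds for random weights with probability tending to one.*

**Proof:** Apply Proposition 2 with $r=d$ and $L_j=\lceil n^{\ell_j}\rceil$, and put $T_0=1/\varepsilon$. Then $|B_j|\asymp n^{\ell_j}$, $T_j\asymp\varepsilon^{-1}n^{(1-\ell_j)/2}$ and $1\le T_0\le\dots\le T_d\le n^2$.

Let $D_j=n^{1-\ell_j-j\ell_j/2}$, so that $D_0=1$. Since $\ell_{j-1}=\frac32\ell_j$,

$$(T_j/T_{j-1})^{j-1}D_{j-1}\asymp n^{1-\ell_{j-1}-(j-1)\ell_j/2}=D_j .\tag{14}$$

In particular $D_j\gtrsim1$. Fix one of the values of $t$ given by Proposition 2. We claim that

$$J(\mu_j,T_j)\lesssim n^{-d/2}D_j\qquad(0\le j\le d).$$

For $j=0$ this is item 1 of that proposition. For $j\ge1$, item 2 and (7) with $T'=T_{j-1}$ give

$$J(\mu_j,T_j)\lesssim D_j\,J(\mu_{j-1},1)+(T_j/T_{j-1})^{j-1}J(\mu_{j-1},T_{j-1})+n^{-d/2}.$$

The first term is $O(n^{-d/2}D_j)$ by item 1. So is the second, by induction and (14). This proves the claim.

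Item 3 now gives

$$w_t\gtrsim\frac{n^{d/2}\,T_d^d}{D_d}\asymp\varepsilon^{-d}\,n^{d-1+\ell_d}.$$

Summing over the $n/8$ or more values of $t$ proves the bound. The last assertion follows from Lemma 3. ■

**Corollary 1.** *Fix $d\ge1$, $\varepsilon\in(0,1)$ and $\kappa>0$. The following hold for the worst case over $a_i\in[-1,1]^d$, and for random weights with probability tending to one.*

1. *$s(\mathbf a,\varepsilon)=\Theta(n^{d+(2/3)^d})$.*
2. *The smallest CG-PDG with $\mathrm{KL}(P_{\mathbf a}\,\|\,Q)\le\kappa$ has $\Omega(n^{d+(2/3)^d})$ and $O(n^{d+(2/3)^d}(\log\log n)^{d/2})$ nodes.*

**Proof:** Combine Theorems 1 and 2. For the lower bound in item 2, use the inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ [17, Lemma 2.6]. ■

Merging and collapsing never change the variable forest. The next theorem shows that, if that forest is chosen without looking at the weights, no sequence of these operations improves the exponent of Example 1.

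**Theorem 3.** *Fix $d\ge1$ and $\varepsilon_0<1$, and choose a variable forest $F$ before drawing random weights. With probability tending to one, for every $1/n\le\varepsilon\le\varepsilon_0$, every CG-PDG with forest $F$ and $\mathrm{TV}(P_{\mathbf a},Q)\le\varepsilon$ has*

$$\Omega\big(n^{d+1}\varepsilon^{-d}\log^{-d/2}n\big)$$

*nodes.*

**Proof:** The path of common discrete ancestors of the $Z_l$ depends only on $F$. Let $B$ be an interval of $L=\lceil10d\log n\rceil$ variables on it. For $|\theta|\ge1$, averaging over a random weight gives

$$\mathrm E\cos^2(\pi\theta\cdot a_i)=\frac12+\frac12\prod_l\operatorname{sinc}(2\pi\theta_l)\le\frac12+\frac1{4\pi}<e^{-1/2}.$$

The integral of $|\hat\sigma_B|^2$ over $1\le|\theta|\le n^2$ thus has expectation at most $2^dn^{-3d}$. By Markov's inequality and a union bound, with probability tending to one it is at most $n^{-d/2}$ for all such intervals. We may also assume that the weights are spread.

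Apply Proposition 2 with $r=1$ and $L_1=L$. Splitting the frequency integral at $|\theta|=1$, we obtain

$$T_1^d/w_t\lesssim J(\mu_0*\sigma_{B_1},T_1)\le J(\mu_0,1)+n^{-d/2}\lesssim n^{-d/2}.$$

Hence $w_t\gtrsim\varepsilon^{-d}n^dL^{-d/2}$ for at least $n/8$ values of $t$. ■

## 7. Concluding remarks

We have determined, up to a constant factor, the size of the smallest CG-PDG that approximates an additive network to a fixed total variation error, for a fixed number of children and for worst-case or random bounded weights. For random weights the exact model is exponential. Reduction within a forest chosen in advance stops at $n^{d+1}$, up to logarithmic factors, whereas choosing the order from the weights reaches $n^{d+(2/3)^d}$. The latter bound is a limit of the model itself, so it applies to any rule for merging and collapsing, and to any procedure for learning a CG-PDG from data.

Our results assume independent uniform binary parents and no auxiliary hidden variables. It remains open how the exponent changes when hidden variables are allowed. It is also open whether the factors $\log^{d/2}(2/\varepsilon)$ and $(\log\log n)^{d/2}$ in Theorem 1 are necessary.
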